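# The Price of Negative Dependence in Orthogonal Monte Carlo and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Chen, Zhang, Laroche and Choromanski [1] derive guarantees for Orthogonal Monte Carlo (OMC) from one property: the absolute projections of orthogonal samples are negatively dependent. They also propose to beat independent orthogonal blocks by coupling all the samples. We show that having both requires exponentially many samples. With $s$ samples in dimension $d$, a pairwise negatively dependent ensemble has, on every even integrand, at least
$$2s^{-2/d}-1-O(\log d/d)$$
times the mean squared error of block-orthogonal sampling. We construct ensembles that attain this ratio. We then upgrade them to full negative dependence, for which the largest relative saving is $\Theta(\min\{1,\log s/d\})$ once $s$ exceeds a fixed power of $d$. Without negative dependence, about $d^2/2$ samples can already give a constant saving.

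## 1 Introduction & Related Work

Random feature maps, random projections and sliced Wasserstein distances all average a function over samples from an isotropic distribution on $\mathbb R^d$. OMC [2] reduces the variance by making the samples orthogonal. When $s>d$ samples are needed, one uses independent orthogonal blocks (B-OMC).

Lin et al. [1] prove that an orthogonal block is *negatively dependent* (ND), and deduce concentration and uniform convergence results. Their Near-Orthogonal Monte Carlo (NOMC) aims to extend this repulsion across blocks. The natural improvement of their results would be an ensemble that is more accurate than B-OMC and is still ND, so that their theory applies to it. We determine how accurate such an ensemble can be.

Optimal couplings of isotropic samples are studied in [3, 4]. The closest analyses to ours are due to Petrovic, Bardenet and Desolneux [5] and to Clément and Steinerberger [6]. The former compute the variance of B-OMC through spherical harmonics and, after testing several repulsive schemes, recommend it in high dimension. The latter show that randomly rotated spherical designs can beat it. On the unit cube, negative dependence is used to prove upper bounds on variance and discrepancy [7]. We know of no earlier lower bound that exploits ND of isotropic ensembles, and of no ND ensemble previously shown to beat B-OMC by a constant factor in high dimension.

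Our contributions are as follows.

- We characterize pairwise ND by a stochastic ordering of inner products [Sec. 3: Lemma 1].
- We prove a lower bound showing that B-OMC is asymptotically optimal among ND ensembles for **every subexponential sample size**, simultaneously for all even integrands [Sec. 3: Theorem 1].
- We match this bound, including its constants, under pairwise ND [Theorem 2, Sec. 4.1].
- We match it up to a constant factor in $\log s$ under the full definition of ND used in [1] [Theorem 3, Sec. 4.2].

## 2 Isotropic Ensembles

Throughout, $d$ exceeds an absolute constant, and $C$ denotes absolute constants that may change between occurrences. Densities on the unit sphere $\mathbb S^{d-1}$ are taken with respect to the uniform probability measure $\sigma$.

An *ensemble* is a random tuple $U=(u_1,\dots,u_s)$ of unit vectors whose joint law is invariant under $O(d)$. Given an isotropic distribution $\mathcal D$, put $\omega_i=R_iu_i$. As in [1], the lengths $R_i$ are iid, independent of $U$, and chosen so that $\omega_i\sim\mathcal D$. For $f\in L^2(\mathcal D)$, let $\mathrm{MSE}_U(f)$ be the mean squared error of $s^{-1}\sum_i f(\omega_i)$ as an estimator of $\mathbb E_{\mathcal D}f$. We write $\mathrm{MSE}_{\rm ort}$ for B-OMC, and assume $d\mid s$ whenever we compare with it.

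We consider *even* integrands, $f(-\omega)=f(\omega)$. These include the classes F1 and F2 of [1] and the following examples.

**Kernels:** $f(\omega)=\cos(\omega^\top z)$ for RBF kernels, and $f(\omega)=\phi(\omega^\top x)\phi(\omega^\top x')$ for an even or odd nonlinearity $\phi$.

**Dimensionality reduction:** $f(\omega)=(\omega^\top z)^2$.

**Sliced Wasserstein distances:** the transport cost between the projections of two measures on the line through $\omega$.

### 2.1 Variance multipliers

Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^{d-1}$, with $P_k(1)=1$. From now on $k$ is even, and $\Psi_k(y)=P_k(\sqrt y)$. Then $|\Psi_k|\le1$ on $[0,1]$, and
$$\Psi_2(y)=\frac{dy-1}{d-1},\qquad \Psi_4(y)=\frac{(d+2)(d+4)y^2-6(d+2)y+3}{d^2-1}.$$
Let $f_k$ be the spherical harmonic component of degree $k$ of $u\mapsto\mathbb Ef(Ru)$, and let $v=\mathbb E\operatorname{Var}(f(Ru)\mid u)$. The Funk–Hecke formula gives the standard identity [5, 6, 8]
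$$s\,\mathrm{MSE}_U(f)=v+\sum_{k\ge2}V_k\|f_k\|_2^2,\qquad V_k=\mathbb E\Big[\frac1s\sum_{i,j}P_k(u_i^\top u_j)\Big].\tag{1}$$
The expression in brackets is nonnegative for every configuration.

For B-OMC, $V_k=1+(d-1)\Psi_k(0)$. Since $|\Psi_k(0)|=\prod_{l=1}^{k/2}\frac{2l-1}{d+2l-3}$,
$$V_2^{\rm ort}=0,\qquad |V_k^{\rm ort}-1|\le\frac3{d+1}\quad(k\ge4).\tag{2}$$
To beat B-OMC one must therefore lower a multiplier of degree at least four.

## 3 The Limits of Negatively Dependent Ensembles

For a unit vector $z$, call $\{x:|x^\top z|\ge a\}$ a *cap* and $\{x:|x^\top z|\le a\}$ a *band* with axis $z$.

**Definition 1 (ND ensembles).** An ensemble is *ND* if
$$\mathbb P[u_i\in A_i\text{ for all }i]\le\prod_i\sigma(A_i)$$
whenever the $A_i$ have a common axis and are all caps or all bands. It is *pairwise ND* if each of its pairs is ND.

This is the property that Lemma 1 of [1] gives for orthogonal directions. Independent unions preserve it, so B-OMC is ND. ND implies pairwise ND.

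Let $Y_0\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ be the squared inner product of two independent uniform directions.

**Lemma 1 (ND as a stochastic order).** *An ensemble $(u,u')$ is ND if and only if $Y=(u^\top u')^2$ satisfies $\mathbb P[Y>y]\le\mathbb P[Y_0>y]$ for all $y$.*

Thus ND allows squared inner products to move only downward from their independent law. The inequality $V_2\ge0$, which is Welch's bound [9], limits the total distance moved to one unit per sample. The next lemma says how much this movement can gain in higher degrees.

**Lemma 2 (slopes, uniformly in the degree).** *For all even $k\ge4$ and $0\le y\le\frac12$,*
$$-C/d\le\Psi_k'(y)\le2y+C/d.$$

Put
$$\gamma(s)=\max\{2s^{-2/d}-1,\,0\}.$$

**Theorem 1 (lower bound).** *Every pairwise ND ensemble of size $s$ satisfies $V_k\ge\gamma(s)-C\log d/d$ for all even $k\ge4$. Consequently, for every isotropic $\mathcal D$ and every even $f\in L^2(\mathcal D)$,*
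$$\mathrm{MSE}_U(f)\ge\Big(\gamma(s)-\frac{C\log d}{d}\Big)\mathrm{MSE}_{\rm ort}(f).$$

The bound is attained in degree four, at negligible cost in all other degrees.

**Theorem 2 (sharpness).** *For every multiple $s$ of $d$ there is a pairwise ND ensemble of size $s$ with*
$$V_2\le\frac Cd,\qquad V_4\le\gamma(s)+\frac{C\log d}d,\qquad V_k\le1+\frac Cd\quad(k\ge6).\tag{3}$$

**Theorem 3 (full negative dependence).** *For every multiple $s$ of $d$ there is an ND ensemble of size $s$ satisfying (3) with $\gamma(s^{1/25})$ in place of $\gamma(s)$.*

Define the *best saving* of a class of ensembles as the supremum of $1-\mathrm{MSE}_U(f)/\mathrm{MSE}_{\rm ort}(f)$ over its members $U$, over $\mathcal D$, and over even $f$ with nonzero denominator. Taking $\mathcal D=\sigma$ and $f(u)=P_4(u^\top z)$ in Theorems 2 and 3 gives the following.

**Corollary 1.** *The best saving under pairwise ND is $1-\gamma(s)+O(\log d/d)$. Under ND it is $\Theta(\min\{1,\log s/d\})$ for $s\ge d^C$.*

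**Remark:** Suppose the directions are only marginally uniform. A common Haar rotation makes them an ensemble and preserves pairwise ND. Theorem 1 then holds for the error averaged over rotations of $f$, and hence for the worst rotation.

All proofs are in Appendix A.

### 3.1 Applications

**An exponential separation:** When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have squared inner product $1/d$ [10]. A random rotation of their union has
$$V_k=1+(d-1)\Psi_k(0)+\tfrac{d^2}2\Psi_k(1/d).$$
Substitution gives the known identities $V_2=V_4=0$, and formula (6) below gives $V_k=1+O(1/d)$ for $k\ge6$. Table 1 compares this with our theorems.

| Ensembles | Samples needed |
|---|---|
| Unrestricted, $d$ a power of $4$ | at most $d(d+2)/2$ |
| Pairwise ND | $(4/3)^{d/2}$ |
| ND | between $(4/3)^{d/2}$ and $(4/3)^{25d/2}$ |

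Table 1: Samples needed to halve the error of B-OMC on some even integrand. The last two rows omit factors polynomial in $d$.

**The Gaussian kernel:** Take $\mathcal D=\mathcal N(0,I_d)$ and $f(\omega)=\cos(\omega^\top z)$ with $\|z\|=1$. As $d\to\infty$, we have $v\to0$, and the harmonic expansion converges to the Hermite expansion of the cosine, so $\|f_k\|_2^2\to e^{-1}/k!$. Degree four therefore carries a fraction $\frac{1/24}{\cosh1-3/2}>0.967$ of the limiting B-OMC error.

The union of bases removes this fraction with about $d^2/2$ samples. No ND ensemble of size $e^{o(d)}$ removes any fixed fraction. The latter conclusion also holds if negative dependence is assumed only after the Gaussian lengths are attached:

**Proposition 1.** *Let $\mathcal D=\mathcal N(0,I_d)$ and $s\ge d$. Suppose only that the variables $|\omega_i^\top z|$ are pairwise negatively dependent. Then $V_k\ge1-C_k\log s/d$ for each even $k\ge4$, where $C_k$ depends only on $k$.*

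## 4 Ensembles Attaining the Bound

Lemma 2 suggests moving the largest squared inner products that are available. These lie near $1-s^{-2/d}$, whereas B-OMC moves those of order $1/d$. We first build an ensemble with the desired pair law, and then enforce ND for all subsets.

### 4.1 Prescribing the pair law

We identify a kernel $h(x,x')$ depending only on $x^\top x'$ with its integral operator on $L^2(\sigma)$. Products of kernels denote operator products. We write $\|h\|_2$ for the $L^2(\sigma)$ norm of $h(x,\cdot)$. A function on $[0,1]$, such as $\Psi_2$, defines a kernel by evaluation at $(x^\top x')^2$.

Realizing a given pair correlation is a classical problem [11, 12]. We use linear feedback from earlier samples, an idea related to the self-balancing walk [13] and to online thinning [14].

> **Algorithm 1.** Input: an integer $n$ and a kernel $h$. Put $\kappa_i=h\,(I-(i-1)h)^{-1}$.
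>
> 1. Draw $u_1\sim\sigma$.
> 2. For $i=1,\dots,n-1$, put $\psi_i=\sum_{j\le i}\kappa_i(u_j,\cdot)$. If $\|\psi_l\|_\infty\le\frac12$ for all $l\le i$, draw $u_{i+1}$ with density $1-\psi_i$. Otherwise draw $u_{i+1}\sim\sigma$.
> 3. Let $\rho_{jl}$ be the joint density of $(u_j,u_l)$. Define the deterministic kernel $E=n(n-1)h+\sum_{j\ne l}(\rho_{jl}-1)$.
> 4. Independently draw a pair $(u_{n+1},u_{n+2})$ with joint density $1-(E+\Psi_2)/2$.
> 5. Return the $m=n+2$ directions in uniformly random order.

Step 4 cancels the error caused by stopping the feedback. It also adds some strict repulsion, which we need in Sec. 4.2.

**Lemma 3 (exact pair law).** *Let $2\le n\le2^d$. Suppose $h$ is $1$-Lipschitz in each variable, annihilates constants, and satisfies*
$$n\|h\|_{\rm op}\le1-1/d,\qquad \|h\|_\infty+n\|h\|_2^2\le d^{-6}.\tag{4}$$
*Then Algorithm 1 is well defined and returns an exchangeable ensemble. Any $r$ of its directions have joint density at most $2^r$, and any two have joint density*
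$$1-\frac{n(n-1)h+\Psi_2}{m(m-1)}.\tag{5}$$

### 4.2 From pairwise to full negative dependence

> **Algorithm 2.** Put $N=m^{24}$, $M=Nm$ and $\Delta=m^{14}$.
>
> 1. Draw $N$ independent blocks from Algorithm 1.
> 2. Start again unless every cap and every band $A$ contains at most $M\sigma(A)+\Delta$ of the directions.
> 3. Return all $M$ directions in uniformly random order.

When the constraints $u_i\in A_i$ are weak in total, the random order makes interactions of three or more constraints negligible beside those of pairs. When they are strong, Step 2 ensures that sampling without replacement supplies enough negative dependence.

## 5 Broader Impact

**Near-orthogonal sampling:** In high dimension, any variant of NOMC that saves a fixed fraction of the B-OMC error on an even integrand, using subexponentially many samples, must violate ND. It may still concentrate well, but a proof would need a different argument.

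**Scope:** Our constructions establish sharpness and are not practical samplers. The lower bounds do not cover coupled lengths [4] or the odd part of an integrand. We have not optimized the exponent $25$, and we leave open whether full ND allows exponent $1$.

## References

[1] H. Lin, H. Chen, T. Zhang, C. Laroche, K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. NeurIPS, 2020. arXiv:2005.13590.

[2] F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. NeurIPS, 2016.

[3] M. Rowland et al. Geometrically coupled Monte Carlo sampling. NeurIPS, 2018.

[4] I. Reid, S. Markou, K. Choromanski, R. Turner, A. Weller. Variance-reducing couplings for random features. arXiv:2405.16541.

[5] V. Petrovic, R. Bardenet, A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. TMLR, 2026.

[6] F. Clément, S. Steinerberger. Fast approximation of sliced Wasserstein distances. arXiv:2612.11511.

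[7] M. Gnewuch, M. Wnuk, N. Hebbinghaus. On negatively dependent sampling schemes, variance reduction, and probabilistic upper discrepancy bounds. arXiv:1904.10796.

[8] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.

[9] L. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory, 1974.

[10] A. Calderbank, P. Cameron, W. Kantor, J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc., 1997.

[11] T. Kuna, J. Lebowitz, E. Speer. Realizability of point processes. J. Stat. Phys., 2007.

[12] S. Torquato, F. Stillinger. New conjectural lower bounds on the optimal density of sphere packings. Exp. Math., 2006.

[13] R. Alweiss, Y. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.

[14] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. Probab. Theory Related Fields, 2019.

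[15] O. Sarmanov, Z. Bratoeva. Probabilistic properties of bilinear expansions of Hermite polynomials. Theory Probab. Appl., 1967.

[16] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[17] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

## APPENDIX A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

By invariance, we may take the axis $z$ uniform and independent of $(u,u')$.

Suppose the pair is ND. We condition near an endpoint, a device familiar from the study of bilinear expansions of bivariate laws [15]. For $0<a<1$, the event $\{|u^\top z|\ge a\}$ is independent of $(u,u')$. On this event $z$ is within $\sqrt{2-2a}$ of $\pm u$, so $|u'^\top z|\ge\sqrt Y-\sqrt{2-2a}$. Hence
$$\mathbb P\big[\sqrt Y\ge b+\sqrt{2-2a}\big]\le\mathbb P\big[|u'^\top z|\ge b\ \big|\ |u^\top z|\ge a\big]\le\mathbb P[\sqrt{Y_0}\ge b].$$
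Let $a\uparrow1$ and use that $Y_0$ has no atoms.

Conversely, place $u$ and $\pm u'$ in a fixed plane at angle $\arccos\sqrt Y\in[0,\pi/2]$. Condition on the length of the projection of $z$ on this plane. Its angle is uniform on $\mathbb R/\pi\mathbb Z$. The events $|u^\top z|\ge a$ and $|u'^\top z|\ge b$ become arcs centered at $u$ and $u'$, with lengths independent of $Y$.

The overlap of two arcs does not decrease as their centers approach. The joint probability is therefore $\mathbb EK(Y)$ for a nondecreasing function $K$. This is at most $\mathbb EK(Y_0)$, its value under independence. Taking complements gives the inequality for bands. ∎

### A.2 Proof of Lemma 2

We use Laplace's formula and the derivative formula [8]:
$$P_k^{(d)}(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,W_d\big)^k,\qquad (P_k^{(d)})'=\frac{k(k+d-2)}{d-1}P_{k-1}^{(d+2)}.\tag{6}$$
They hold in all degrees. The superscript records the dimension, and $W_d$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

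Put $y=t^2$, $W=W_{d+2}$ and $Z=y+(1-y)W^2$. Write $t+\mathrm i\sqrt{1-t^2}\,W=\sqrt Ze^{\mathrm i\varphi}$. Since $k-1$ is odd, $|\cos(k-1)\varphi|\le(k-1)|\cos\varphi|$. As $\Psi_k'(y)=P_k'(t)/(2t)$, we obtain
$$|\Psi_k'(y)|\le k^3\,\mathbb EZ^{k/2-1}.$$

On $\{W^2\le\frac12\}$ we have $Z\le\frac34$. This event contributes at most $a_k(y+1/d)$, where $a_k=k^3(3/4)^{k/2-2}$. On its complement,
$$k^3Z^{k/2-1}\le k^3e^{-k(1-Z)/4}\le C(1-Z)^{-3}\le CW^2(1-W^2)^{-3}.$$
The last expression has mean $O(1/d)$, because $W^2\sim\mathrm{Beta}(\frac12,\frac d2)$. Thus
$$|\Psi_k'(y)|\le a_k(y+1/d)+C/d.\tag{7}$$

*Upper bound.* Beyond an absolute constant $k_0$ we have $a_k\le2$, and (7) suffices. For $k\le k_0$, formula (6) shows that $\Psi_k(y)-y^{k/2}$ has coefficients $O(1/d)$. Moreover $\frac k2y^{k/2-1}\le2y$ on $[0,\frac12]$.

*Lower bound.* The zeros of $P_k$ are the eigenvalues of its Jacobi matrix. This matrix has zero diagonal and squared off-diagonal entries
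$$\frac{l(l+d-3)}{(2l+d-2)(2l+d-4)}\le\frac kd\qquad(1\le l<k).$$
So all zeros of $\Psi_k$ lie in $[0,4k/d]$, and $\Psi_k'(y)\ge0$ for $y\ge4k/d$. For $y<4k/d$, (7) gives $|\Psi_k'(y)|\le C/d$, since $ka_k$ is bounded. ∎

### A.3 Proof of Theorem 1

The case $s=1$ is trivial. Otherwise let $Y=(u_i^\top u_j)^2$ for a uniformly chosen pair $i\ne j$. By Lemma 1, we can couple $Y$ and $Y_0$ so that $Y\le Y_0$. Since $\mathbb E\Psi_k(Y_0)=0$ for $k\ge2$,
$$1-V_k=(s-1)\,\mathbb E[\Psi_k(Y_0)-\Psi_k(Y)].\tag{8}$$
Taking $k=2$ and using $V_2\ge0$ gives
$$(s-1)\,\mathbb E[Y_0-Y]\le1.\tag{9}$$

Put $y_*=1-(sd)^{-2/(d-1)}$. The law of $Y_0$ is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$, so
$$\mathbb P[Y_0>y_*]\le(1-y_*)^{(d-1)/2}=\frac1{sd}.$$

Let $k\ge4$, and suppose $y_*\le\frac12$. On $\{Y_0\le y_*\}$, Lemma 2 bounds the difference in (8) by $(2y_*+C/d)(Y_0-Y)$. Elsewhere that difference is at most $2$. By (9),
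$$V_k\ge1-2y_*-C/d.$$
If $y_*>\frac12$, this inequality follows from $V_k\ge0$.

For $x\in[0,1]$ we have $x^{d/(d-1)}\ge x-\frac1{d-1}$. Also $d^{-2/(d-1)}\ge1-\frac{2\log d}{d-1}$. Hence $1-2y_*\ge2s^{-2/d}-1-C\log d/d$. Together with $V_k\ge0$, this proves the bound on $V_k$. The bound on the error follows from (1) and (2). ∎

### A.4 Proof of Proposition 1

We may assume $s\le e^d$. Consider a pair $Ru,R'u'$ with a uniform independent axis $z$, and condition on $R|u^\top z|\ge a$. This does not change the law of $(u,u',R')$. Since $Rz$ is standard Gaussian, $|u^\top z|\to1$ in conditional probability as $a\to\infty$.

As in A.1, it follows that $Q=R'^2Y$ is stochastically smaller than $Q_0=R'^2Y_0\sim\chi_1^2$. Choose the pair uniformly, and couple so that $Q\le Q_0$. Inequality (9) holds for every ensemble and gives $(s-1)\mathbb E[Q_0-Q]\le d$.

Put $L=4\log s$, so that $\mathbb P[Q_0>L]\le s^{-2}$. Splitting at $Q_0=L$ and applying Cauchy–Schwarz to the tail,
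$$0\le(s-1)\mathbb E[Q_0^j-Q^j]\le jL^{j-1}d+(\mathbb EQ_0^{2j})^{1/2}.$$
Dividing by $\mathbb ER'^{2j}\ge d^j$ gives
$$0\le(s-1)\mathbb E[Y_0^j-Y^j]\le C_j(\log s/d)^{j-1}.$$
Insert this in (8). By (6), the coefficients of $\Psi_k(y)-y^{k/2}$ are $O_k(1/d)$, and the claim follows. ∎

### A.5 Proof of Lemma 3

**Kernel bounds.** By (4), $\|(I-(i-1)h)^{-1}\|_{\rm op}\le d$ for $i\le n$. Also
$$\kappa_i(x,x')=h(x,x')+(i-1)\big\langle h(x,\cdot),(I-(i-1)h)^{-1}h(x',\cdot)\big\rangle.$$
It follows that
$$\|\kappa_i\|_{\rm op}\le d/n,\qquad\|\kappa_i\|_2\le d\|h\|_2,\qquad\|\kappa_i\|_\infty\le d^{-5}.$$
The Lipschitz constant of $\kappa_i$ in each variable is at most $1+nd\|h\|_2\le n$. Each $\kappa_i$ annihilates constants, so Step 2 uses probability densities. Finally, $\kappa_{i+1}-\kappa_i=\kappa_{i+1}\kappa_i$.

**The feedback rarely stops.** Put $\psi_0=0$. Let $\zeta$ be the first $i<n$ with $\|\psi_i\|_\infty>\frac12$, or $\infty$ if there is none. The last identity gives
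$$\psi_{i+1}-\psi_i=\kappa_{i+1}(u_{i+1},\cdot)+\kappa_{i+1}\psi_i.$$
For $i<\zeta$, the conditional density of $u_{i+1}$ is $1-\psi_i$, so the right side has conditional mean zero.

Thus $\psi_{i\wedge\zeta}(x)$ is a martingale for each $x$. Its increments are bounded by $b=2d^{-5}$. Its conditional variances sum to at most $2nd^2\|h\|_2^2\le\nu$, where $\nu=2d^{-4}$. Freedman's inequality [16] bounds the probability that such a martingale ever reaches absolute value $a$ by $2\exp(-a^2/(2\nu+2ab))$. At $a=\frac14$ this is at most $2e^{-d^4/80}$.

Every $\psi_i$ is $n^2$-Lipschitz. A net of mesh $1/(4n^2)$ has $e^{O(d^2)}$ points, so a union bound gives
$$\mathbb P[\zeta<\infty]\le e^{-d^3}.$$

**The error kernel is small.** Put
$$D_i=\sum_{j,l\le i,\ j\ne l}(\rho_{jl}-1),\qquad E_i=D_i+i(i-1)h.$$
By invariance, these kernels depend only on the inner product and annihilate constants. We have $E_1=0$ and $E_n=E$. For $j\le i$,
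$$\rho_{j,i+1}(x,x')-1=-\mathbb E[\psi_i(x')\mid u_j=x]+\mathbb E[\psi_i(x')\mathbf 1_{\zeta\le i}\mid u_j=x].$$
Summed over $j$, the first terms give $-(iI+D_i)\kappa_i$. The event $\{\zeta\le i\}$ is rotation invariant, and is therefore independent of the single direction $u_j$. So each second term has absolute value at most $ne^{-d^3}$. Hence
$$D_{i+1}=D_i-2(iI+D_i)\kappa_i+\varepsilon_i,\qquad\|\varepsilon_i\|_\infty\le2n^2e^{-d^3}.$$
Since $(I-(i-1)h)\kappa_i=h$, this becomes
$$E_{i+1}=E_i-2E_i\kappa_i+\varepsilon_i.$$

First, $\|E_{i+1}\|_2\le(1+2d/n)\|E_i\|_2+\|\varepsilon_i\|_\infty$, so $\|E_i\|_2\le e^{-d^3+O(d)}$ for all $i\le n$. Next, $\|E_i\kappa_i\|_\infty\le\|E_i\|_2\|\kappa_i\|_2$. Summing the recursion now gives $\|E\|_\infty\le e^{-d^3+O(d)}\le1$.

**Conclusion.** The function in Step 4 is a density with values in $[0,2]$ and uniform marginals. The sum of $\rho_{jl}-1$ over all ordered pairs among the $m$ directions is
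$$D_n-(E+\Psi_2)=-n(n-1)h-\Psi_2.$$
Random ordering gives (5). Before reordering, each direction has conditional density at most $2$ given all earlier ones. This gives the bound $2^r$, which reordering preserves. ∎

### A.6 Proof of Theorem 2

**One block.** Let $2d^{10}\le m\le2^{d/2}$ and $n=m-2$. Define $y$ by $(1-y)^{-d/2}=nd^{-10}$. Then
$$0\le y\le\frac12-\frac{10\log d}d,\qquad 1-2y\le\gamma(m)+\frac{C\log d}d.\tag{10}$$
Fix a smooth probability density $\chi$ supported in $(0,1)$. Let $w$ be the density of $Y_0$, and put
$$g(x)=\frac{d-2}{n}\,\chi(d(x-y)),\qquad h(x)=-\frac{g'(x)}{w(x)}.$$

We check the hypotheses of Lemma 3. We have
$$1/w(t^2)=\mathrm B(\tfrac12,\tfrac{d-1}2)\,|t|\,(1-t^2)^{-(d-3)/2}.$$
For $t^2\in[y,y+1/d]$, this is at most $Cnd^{-10}$, and its derivative in $t$ has absolute value at most $Cnd^{-9}$. Also $|g'|\le Cd^2/n$ and $|g''|\le Cd^3/n$. Therefore $\|h\|_\infty\le Cd^{-8}$, the kernel $h$ is $Cd^{-7}$-Lipschitz, and
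$$n\|h\|_2^2\le n\|h\|_\infty\int|g'|\le Cd^{-7}.$$

The eigenvalues of $h$ vanish in odd degrees. In even degrees, Funk–Hecke and integration by parts give
$$\lambda_k=\int_0^1h(x)\Psi_k(x)w(x)\,dx=\int_0^1g(x)\Psi_k'(x)\,dx.$$
Since $n\int g=1-2/d$, Lemma 2 and the formulas for $\Psi_2,\Psi_4$ give $\lambda_0=0$ and
$$n\lambda_2=1-\frac1{d-1},\qquad n\lambda_4=2y+O(1/d),\qquad-\frac Cd\le n\lambda_k\le2y+\frac Cd\quad(k\ge4).$$
With (10), this proves (4).

Apply Algorithm 1. By (5) and orthogonality of the $\Psi_k$, its output has $V_k\le1-\frac{n-1}m\,n\lambda_k$. So it satisfies (3) with $s=m$.

**Strict pairwise ND.** Let $A,A'$ be two caps or two bands with axis $z$ and positive measures $p,p'$. We claim that the block satisfies
$$\mathbb P[u_1\in A,\ u_2\in A']\le pp'\Big(1-\frac{(1-p)(1-p')}{m^3}\Big).\tag{11}$$
A pair with density $1-h$ has $\mathbb P[Y>x]=\mathbb P[Y_0>x]-g(x)$. Since $g\ge0$, Lemma 1 gives $\iint_{A\times A'}h\ge0$.

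The function $x\mapsto\int_{A'}P_2(x^\top x')\,d\sigma(x')$ is a harmonic of degree two, invariant under rotations fixing $z$. It is therefore a multiple of $P_2(x^\top z)$. Evaluating at $x=z$ identifies the multiple and yields
$$\iint_{A\times A'}\Psi_2=pp'\mu(A)\mu(A'),\qquad\mu(A)=\mathbb E[P_2(x^\top z)\mid x\in A].$$
The numbers $\mu$ are nonnegative for caps and nonpositive for bands. Write $Y_0=(x^\top z)^2$, and let $y_{\rm med}$ be its median. For $p<1$,
$$|\mu(A)|=\frac d{d-1}(1-p)\,\big|\mathbb E[Y_0\mid A]-\mathbb E[Y_0\mid A^c]\big|\ge(1-p)\,\mathbb E|Y_0-y_{\rm med}|.$$
Indeed, the two conditional means lie on opposite sides of $\mathbb EY_0$. The mean over the smaller tail is at least as far from $\mathbb EY_0$ as the mean over the half containing it, and the latter distance is $\mathbb E|Y_0-y_{\rm med}|$.

The density of $\sqrt{Y_0}$ is at most $\sqrt d$. So $dY_0$ lies in any interval of length $\frac14$ with probability at most $\frac12$, and $\mathbb E|Y_0-y_{\rm med}|\ge1/(16d)$. Now (11) follows from (5) and $m\ge256d^2$.

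**General $s$.** Take $m=\lfloor\min\{s/d,2^{d/2}\}\rfloor$. If $m<2d^{10}$, then $s\le d^{O(1)}$, and B-OMC satisfies (3).

Otherwise use $\lfloor s/m\rfloor$ independent blocks, and fill the remaining places with independent uniform directions. These extra directions have $V_k=1$ and form a fraction at most $1/d$ of the total. The multipliers of an independent union are the averages of those of its parts, weighted by size. Since $\gamma(m)\le\gamma(s)+C\log d/d$, (3) follows. ∎

### A.7 Proof of Theorem 3

Run Algorithm 2 with the block from A.6. Below, $\mathbb P$ refers to the $N$ independent blocks with their $M$ directions randomly labeled, before any conditioning. Let $\Gamma$ be the event of passing Step 2, and let $\eta=\mathbb P[\Gamma^c]$. This event is invariant under rotations and does not depend on the labeling.

**Rejection is rare.** We claim that, even conditionally on the labeling and on any two blocks,
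$$\Gamma\text{ fails with probability at most }e^{-m}.\tag{12}$$
Discretize axes and thresholds with mesh $1/(4Md)$. Since the density of $|x^\top z|$ is at most $\sqrt d$, every cap or band is contained in one of $e^{O(d\log m)}$ fixed sets whose measure is larger by at most $1/M$.

If $\Gamma$ fails, then for one of these sets the count from the other $N-2$ blocks exceeds its mean by at least $\Delta-2m-1\ge\Delta/2$. This count is a sum of independent variables in $[0,m]$. Hoeffding's inequality bounds the probability by $\exp(-\Delta^2/(2Nm^2))=e^{-m^2/2}$. A union bound proves (12).

Conditioning on $\Gamma$ multiplies each $V_k$ by at most $(1-\eta)^{-1}$, since $V_k$ is the mean of a nonnegative variable. The output therefore satisfies (3) with $\gamma(m)$. It remains to prove ND.

**Notation.** Fix caps, or bands, $A_1,\dots,A_M$ with a common axis and measures $p_i$. We may assume that all $p_i>0$ and, by exchangeability, that $A_1\subseteq\dots\subseteq A_M$. Put
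$$\tau_i=1-p_i,\qquad T=\sum_i\tau_i,\qquad T'=T-\tau_1,\qquad \xi_i=\frac{\mathbf 1_{A_i}(u_i)}{p_i}-1,\qquad L=\prod_i(1+\xi_i).$$
We must show that
$$\mathbb E[L\mathbf 1_\Gamma]\le1-\eta.\tag{13}$$
Let $e_r(B)$ be the elementary symmetric polynomial of degree $r$ in $(\tau_i)_{i\in B}$, and let $e_r=e_r(\{1,\dots,M\})$. Since the $\tau_i$ decrease and lie in $[0,1]$,
$$\frac{T'^2}2\le e_2\le\sum_i(i-1)\tau_i.\tag{14}$$

**An estimate for weak constraints.** We first show that
$$T\le m^{20}\quad\Longrightarrow\quad\mathbb EL\le\exp\Big(-\frac{e_2}{8m^{27}}\Big).\tag{15}$$
Condition on the sets $B_1,\dots,B_N$ of labels assigned to the blocks. The expectation of $L$ then factors over the blocks.

Expand the product for block $b$. Its linear terms have mean zero, and (11) bounds its quadratic terms. A term indexed by $I$ has mean at most $4^{|I|}\prod_{i\in I}\tau_i$, by the density bound and $\mathbb E|\xi_i|=2\tau_i$. The factor for block $b$ is thus at most $X_b+W_b$, where
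$$X_b=1-m^{-3}e_2(B_b)\in[\tfrac12,1],\qquad W_b=\sum_{r\ge3}4^re_r(B_b).$$
In turn, $X_b+W_b\le X_b(1+2W_b)$.

A uniformly permuted list of real numbers is negatively associated [17]. In particular, for nonnegative functions of disjoint sets of its coordinates, all increasing or all decreasing, the mean of the product is at most the product of the means. Here $X_b$ is decreasing and $W_b$ is increasing in the values $\tau_i$ assigned to block $b$. Cauchy–Schwarz therefore gives
$$\mathbb EL\le(\mathbb EX_1^2)^{N/2}\big(\mathbb E(1+2W_1)^2\big)^{N/2}.\tag{16}$$
Two given labels lie in $B_1$ with probability at least $1/(2N^2)$, so
$$\mathbb EX_1^2\le\mathbb EX_1\le1-\frac{e_2}{2m^3N^2}.$$

Let $\Pi=\prod_{i\in B_1}(1+4\tau_i)$. Then $1+W_1\le\Pi$ and $W_1\le64e_3(B_1)\Pi$. Hence
$$(1+2W_1)^2\le1+256\,e_3(B_1)\prod_{i\in B_1}(1+24\tau_i).$$
For each triple in $e_3(B_1)$, bound its own three factors in the product by $25^3$, and expand the others. Any $r$ given labels lie in $B_1$ with probability at most $N^{-r}$. Using $e_3\le e_2T$ and $T/N\le m^{-4}$, we obtain
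$$\mathbb E(1+2W_1)^2\le1+\frac{Ce_3}{N^3}e^{24T/N}\le1+\frac{Ce_2}{m^4N^2}.$$
Substituting the two bounds in (16) proves (15).

We now prove (13) in three cases, which cover all possibilities.

**Case 1: $T\le m^{20}$ and $e_2\ge\frac18$.** By (12) and (15),
$$\mathbb EL\le\exp(-m^{-27}/64)\le1-\eta.$$

**Case 2: $e_2<\frac18$.** By (14), $T'\le\frac12$. So (15) applies and gives $\mathbb EL\le1-e_2/(16m^{27})$. We need a lower bound on $\mathbb E[L\mathbf 1_{\Gamma^c}]$.

By invariance, $\Gamma^c$ is independent of each single direction. By (12), the law of $(u_1,u_i)$ restricted to $\Gamma^c$ has density at most $4e^{-m}$. The positive part of $\xi_1$ has mean $\tau_1$. Thus, for $i\ge2$,
$$\mathbb E\big[\mathbf 1_{\Gamma^c}(1+\xi_1)\mathbf 1_{u_i\notin A_i}\big]\le\eta\tau_i+4e^{-m}\tau_1\tau_i.$$
Put $q=\prod_{i\ge2}p_i$. A union bound over $i\ge2$ gives
$$q\,\mathbb E[L\mathbf 1_{\Gamma^c}]\ge\eta(1-T')-4e^{-m}e_2.$$
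Bonferroni's inequalities give $\frac12\le1-T'\le q\le1-T'+e_2$. Therefore $\mathbb E[L\mathbf 1_{\Gamma^c}]\ge\eta-10e^{-m}e_2$. Subtracting this from the bound on $\mathbb EL$ proves (13).

**Case 3: $T>m^{20}$.** Condition on the unlabeled directions, and let $n_i$ be the number of them in $A_i$. Since the sets are nested, the first $r$ constraints hold with conditional probability $\prod_{i\le r}\pi_i$, where
$$\pi_i=\frac{(n_i-i+1)_+}{M-i+1}\le1.$$
On $\Gamma$ we have
$$n_i-i+1\le p_i(M-i+1)+\Delta-(i-1)\tau_i.$$

Let $r=2\Delta$ and $i>r$. If $(i-1)\tau_i\ge\Delta$, then $\pi_i/p_i\le\exp((\Delta-(i-1)\tau_i)/M)$. Otherwise $\tau_i<\Delta/(i-1)\le\frac12$, and $\pi_i/p_i\le1/p_i\le e^{2\Delta/(i-1)}$. In both cases, on $\Gamma$,
$$\frac{\pi_i}{p_i}\le\exp\Big(\frac{2\Delta}{i-1}+\frac{\Delta-(i-1)\tau_i}M\Big).$$
For the first $r$ factors, the density bound gives $\mathbb E\prod_{i\le r}(\pi_i/p_i)\le2^r$. Multiplying these estimates and using (14),
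$$\mathbb E[L\mathbf 1_\Gamma]\le\exp\Big(C\Delta\log M-\frac{(T-1)^2}{2M}\Big)\le\exp\Big(Cm^{14}\log m-\frac{m^{15}}4\Big)\le\frac12.$$
This proves (13), so the output of Algorithm 2 is ND.

**General $s$.** Take $m=\lfloor\min\{(s/d)^{1/25},2^{d/2}\}\rfloor$. If $m<2d^{10}$, then $s\le d^{O(1)}$ and B-OMC suffices. Otherwise use $\lfloor s/M\rfloor$ independent outputs of Algorithm 2, and fill the remaining fraction, at most $1/d$, with independent uniform directions. The union is ND, and $\gamma(m)\le\gamma(s^{1/25})+C\log d/d$. ∎
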